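\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\avg}{\operatorname*{avg}}

\title{\textbf{Learning Predictors that Complement Humans\\ Without Human Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deferral system decides on each input whether to predict or to pass the decision to a human expert. Such systems are trained on the expert's predictions, and much effort has gone into needing fewer of them. We show that in the realizable setting none are needed. From ordinary labeled examples, one can learn a single system that has small loss with every expert for whom some classifier-rejector pair in the given classes is perfect. If the best pair has loss at most $\eta$, the guarantee tends to $\sqrt\eta$, and the leading constant $1$ is optimal. We determine the realizable rate of this expert-free learning for every pair of VC classes. It is governed by the VC dimension of $k$-fold unions of the rejector's regions. We then determine, up to universal constants, the worst-case minimax loss with $n$ examples and $q$ adaptive expert queries. Finally, for linear rejectors in $\R^d$ and target loss $\epsilon$, we show what human data buys: fewer examples, a smaller model and, under the Learning With Errors assumption, polynomial running time. Each benefit requires roughly $d/\epsilon$ expert predictions, and randomly chosen predictions suffice.
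\end{abstract}

\section{Introduction}

How much must we know about a human in order to build a predictor that complements them? In expert deferral \cite{MPZ18,MS20}, a rejector sends each input either to a classifier or to a human. The best classifier-rejector pair depends on where that particular human makes mistakes. Training therefore uses the human's predictions, which are expensive and must be collected again whenever the human changes.

Charusaie, Mozannar, Sontag and Samadi \cite{CMSS22} asked how few of these predictions are enough when ordinary labeled examples are plentiful. They work in the \emph{realizable} setting, where some pair in the hypothesis classes has zero loss. Their Disagreement on Disagreements (DoD) algorithm also assumes that the human's mistakes are a deterministic function of the input, taken from a known class. It learns that function by active queries and then fits a pair. For classes of VC dimension $d$, it reaches loss $\epsilon$ from $O(d\log(1/\epsilon)/\epsilon^2)$ ordinary examples and a number of queries proportional to a disagreement coefficient.

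We show that the same number of ordinary examples is enough with \emph{no queries and no model of the human's mistakes}, provided that the learner may combine several pairs. The reason is that the perfect pair, whichever it is, predicts only where its classifier makes no errors. Ordinary labels reveal the regions on which some classifier makes no errors, and about $1/\epsilon$ of these regions nearly cover each of the others. A system that predicts on all of them rarely defers where the human is wrong.

This observation raises three questions. What remains without realizability? How many examples does it take for given classes? And if human data is unnecessary, what is it good for? Our contributions answer these in turn:
\begin{itemize}
\item \textbf{Complementing every expert at once:} we give a learner that never observes the expert and has loss $\sqrt\eta+o(1)$ simultaneously with all experts for whom the best pair has loss at most $\eta$. The leading constant and the rate are optimal (Section~\ref{sec:sqrt}).
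\item \textbf{A characterization for all VC classes:} the realizable expert-free rate is $\inf_k\{1/k+v_\cR(k)/n\}$, where $v_\cR(k)$ is the VC dimension of $k$-fold unions of the regions on which a rejector does not defer (Section~\ref{sec:char}).
\item \textbf{The value of expert predictions:} we find the minimax trade-off between examples and adaptive queries, with or without realizability. We also prove that saving on queries costs model capacity and, under a standard cryptographic assumption, running time (Section~\ref{sec:value}).
\end{itemize}

\section{Related Work}

The closest work is \cite{CMSS22}, from which we take the loss, the two kinds of data and the realizability assumption. DeSalvo et al.\ \cite{DMMZ25} reduce queries to several experts by importance-weighted active learning, again with bounds proportional to a disagreement coefficient. Other methods impute expert predictions, meta-learn across experts, or combine conformal prediction with a record of past decisions \cite{HTV23,TPV24,BMP25}. All of these use some expert predictions. Deferring on low confidence \cite{Cho70} uses none, but is suboptimal when the expert is a specialist \cite{JGM23}. We know of no earlier distribution-free guarantee against the best classifier-rejector pair that uses no expert predictions. Learning linear pairs is NP-hard even with full expert data \cite{MLW23}. Our hardness result concerns a fixed classifier, as in two-stage deferral \cite{MMMZ23}, where the realizable problem with expert data is a linear program.

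Reliable learning \cite{KKM12} and selective classification \cite{GKS21} seek few errors together with a total coverage close to that of the best error-free hypothesis. Total coverage is not enough here, because the human may be weak on any error-free region. We must cover each such region, which is closer in spirit to multi-group learning \cite{TH22}.

Our proofs build on several known ideas. We use sleeping experts \cite{FSSW97,BM07}, the multiplicative update of \cite{CMS07}, and the exchange of mistakes for abstentions \cite{SZB10}. Greedy covering by hypotheses with one-sided error appears in \cite{KKM12}. Lemma~\ref{lem:overlap} adapts the majority-of-three analysis of \cite{AHLZ24}. The dichotomy in Theorem~\ref{thm:char} is decided by a one-sided form of the star number \cite{HY15}. Our hard computational instances express lattice decryption through quadratic threshold functions, following \cite{KS09}. The results that we use without proof \cite{BEHW89,CKM18,MQZ26} are stated at the start of the appendix.

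\section{Problem Setting}

An example $(X,Y)\in\cX\times\{0,1\}$ has an unknown distribution $\mu$. An \emph{expert} is an arbitrary conditional distribution of a prediction $M$ given $(X,Y)$, so the expert may have side information. A \emph{system} is a map $g:\cX\to\{0,1,\bot\}$, where $\bot$ means deferral. A randomized system assigns to each input a distribution over these three actions. The machine error and the deferral loss of $g$ are
\[
\err(g)=\Pr\big(g(X)=1-Y\big),\qquad L_M(g)=\err(g)+\Pr\big(g(X)=\bot,\ M\ne Y\big).
\]

A classifier $h:\cX\to\{0,1\}$ and a rejector $r:\cX\to\{0,1\}$ form the system $f=(h,r)$. It predicts $h(x)$ on its \emph{accept region} $A_f=A_r=\{x:r(x)=0\}$ and defers elsewhere. We fix nonempty classes $\cH$ and $\cR$ of finite VC dimensions $d_H\ge0$ and $d_R\ge1$, and write
\[
d=d_H+d_R,\qquad \cF=\cH\times\cR,\qquad L_M^*=\min_{f\in\cF}L_M(f).
\]
The case $d_H=0$ is that of a fixed classifier. An instance $(\mu,M)$ is \emph{realizable} if $L_M^*=0$. As usual, we assume measurability and that minima over classes are attained. The letters $c,C$ denote positive universal constants that may change from line to line.

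An \emph{$(n,q)$-learner} receives $n$ independent examples from $\mu$. It may then ask adaptively for the expert's prediction on at most $q$ of them. Its output $\hat g$ is a possibly randomized system that need not belong to $\cF$. We call the learner \emph{expert-free} if $q=0$. For $\eta\in[0,1/4]$, the minimax loss is
\[
\cM(n,q,\eta)=\inf_{(n,q)\text{-learners}}\ \sup_{(\mu,M):\,L_M^*\le\eta}\E\,L_M(\hat g).
\]
Throughout, $n\ge d$, and we abbreviate
\[
\Delta=\frac{d_H+d_R\log(en/d_R)}{n}.
\]

\section{Learning to Defer Without Expert Predictions}

\subsection{A Square-Root Guarantee}\label{sec:sqrt}

\paragraph{Removing the expert from the loss.} Let $\miss(g,f)=\Pr(g(X)=\bot,\ X\in A_f)$. Whenever $g$ defers, $f$ either accepts or also defers. Hence, for every expert and every $f\in\cF$,
\begin{equation}\label{eq:key}
L_M(g)\le\err(g)+\miss(g,f)+\big(L_M(f)-\err(f)\big).
\end{equation}
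The first two terms do not involve the expert, and the last is at most $L_M^*$ for the best pair. We do not know the best pair, so Algorithm~\ref{alg:main} controls the first two terms for all pairs at once.

The algorithm keeps a weight on each candidate pair. If a fraction $\alpha$ of the weight accepts an input, it predicts with the amplified probability $\min\{1,\beta\alpha\}$. Amplification multiplies the average machine error by at most $\beta$, and it reduces the average miss to $\alpha(1-\beta\alpha)_+\le1/(4\beta)$. The update turns these averages into bounds for every candidate.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} $n$ examples, classes $\cH,\cR$, parameters $\eta,\delta$\;
1. Set $\gamma=\sqrt{\Delta+\log(1/\delta)/n}$, $\lambda=\gamma/4$ and $\beta=\max\{1,1/(2\sqrt{\eta+\gamma^2})\}$. Take disjoint parts $S_1,S_2,S_3$ of the sample, each of size $m=\lfloor n/3\rfloor$.\;
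2. Let $\cR'\subseteq\cR$ contain one rejector for each pattern that $\cR$ induces on $S_1$.\;
3. For each $r\in\cR'$, learn a classifier $h_r$ for the region $A_r$ from $S_2$ (Appendix~\ref{app:sqrt}). Let $\cF'=\{(h_r,r):r\in\cR'\}$, and give each member weight $1$.\;
4. \For{the examples $(x_t,y_t)$, $t=1,\dots,m$, of $S_3$}{
Let $\alpha_t(x)$ be the fraction of the weight on members that accept $x$.\;
Let $g_t(x)$ defer with probability $\pi_t(x)=(1-\beta\alpha_t(x))_+$, and otherwise copy an accepting member drawn in proportion to its weight.\;
Multiply the weight of each $f\in\cF'$ by $1+\lambda u_t(f)$, where
$u_t(f)=\Pr(g_t(x_t)=1-y_t)+\pi_t(x_t)\I_{x_t\in A_f}-\beta\,\I_{f(x_t)=1-y_t}-\frac1{4\beta}$
and the probability is over the action of $g_t$ only.\;
}
\textbf{Return:} the uniform mixture $\hat g$ of $g_1,\dots,g_m$\;
\caption{Expert-free deferral}\label{alg:main}
\end{algorithm}

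\begin{theorem}\label{thm:sqrt}
Let $\eta\in[0,1/4]$ and $\delta\in(0,1)$. For every $\mu$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
L_M(\hat g)\le\sqrt\eta+C\sqrt{\frac{d_H+d_R\log(en/d_R)+\log(1/\delta)}{n}}
\]
simultaneously for all experts $M$ with $L_M^*\le\eta$.
\end{theorem}

Appendix~\ref{app:sqrt} gives the proof. In the realizable case, loss $\epsilon\le1/2$ is reached from
\[
O\left(\frac{d_H+d_R\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)
\]
ordinary examples. This is no more than the order that DoD uses in addition to its queries \cite[Theorem~4]{CMSS22}. Since the guarantee is simultaneous, the expert may be chosen or replaced after training. The proof also bounds $\miss(\hat g,f)$, so for $\eta=0$ the system defers at most $O(\epsilon)$ more often than any perfect pair. Taking the most likely action at each input gives a deterministic system with at most three times the loss.

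\subsection{The Rate for Every Pair of Classes}\label{sec:char}

The difficulty of covering many accept regions depends on how those regions combine. Let $v_\cR(k)$ be the VC dimension of $\{A_{r_1}\cup\dots\cup A_{r_k}:r_1,\dots,r_k\in\cR\}$. This function is nondecreasing and $v_\cR(1)=d_R$. Define
\[
\rho_\cR(n)=\inf_{k\ge1}\left\{\frac1k+\frac{v_\cR(k)}{n}\right\}.
\]

\begin{theorem}\label{thm:char}
For all $\cH,\cR$ and all $\eta\in[0,1/4]$,
\begin{equation}\label{eq:char}
c\,\rho_\cR(n)\le\cM(n,0,\eta)\le C\Big(\sqrt\eta+\rho_\cR(n)+\sqrt{d/n}\Big),
\end{equation}
and the term $\sqrt{d/n}$ can be dropped if $d_H=0$. Moreover, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $v_\cR$ is bounded. Then $\cM(n,0,0)=\Theta(1/n)$.
\item[(b)] $v_\cR(k)\ge k$ for all $k$. Then $\cM(n,0,\eta)=\Theta(\sqrt\eta+\rho_\cR(n))$, and $\cM(n,0,\eta)\ge1/\lceil\eta^{-1/2}\rceil$ for all $n$ and all $\eta>0$.
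\end{enumerate}
In both cases $\cM(n,0,0)=\Theta(\rho_\cR(n))$. The constants in $\Theta$ depend only on the classes.
\end{theorem}

Appendix~\ref{app:char} gives the proof. The classifier class affects only the constant in the rate. In case (b), Theorems~\ref{thm:sqrt} and~\ref{thm:char} together give
\[
\lim_{n\to\infty}\cM(n,0,\eta)=\sqrt\eta\qquad\text{for }\eta=\tfrac14,\tfrac19,\tfrac1{16},\dots,
\]
so the square root is the exact price of never observing the human.

\paragraph{Examples.} Let $\cH$ be any VC class, and consider the number of examples needed for loss $\epsilon$ in the realizable case.
(1) Thresholds on a fixed confidence score have nested accept regions and need $\Theta(1/\epsilon)$ examples.
(2) Affine halfspaces in $\R^2$ or $\R^3$ have $v_\cR(k)=\Theta(k)$ \cite{BEHW89,DG95} and need $\Theta(1/\epsilon^2)$.
(3) Affine halfspaces in dimension four or more have $v_\cR(k)=\Theta(k\log k)$ \cite{CKM18} and need $\Theta(\log(1/\epsilon)/\epsilon^2)$.
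No class lies strictly between (1) and (2), and none is harder than (3).

\section{The Value of Expert Predictions}\label{sec:value}

We now allow queries. The lower bounds in this section hold for \emph{linear rejectors} on $\R^{d_R}$, whose accept regions are $\{x:\langle w,x\rangle>0\}$ for $w\in\R^{d_R}$. Table~\ref{tab} summarizes the results for a fixed classifier.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Expert queries & Examples & Model capacity & Running time\\
\midrule
from $0$ to $cd/\epsilon$, adaptive & $\Theta(d\log(1/\epsilon)/\epsilon^2)$ & $\Theta(d\log(1/\epsilon)/\epsilon)$ & superpolynomial$^*$\\
$Cd/\epsilon$, random & $O(d/\epsilon)$ & $O(d)$ & polynomial\\
\bottomrule
\end{tabular}
\caption{Resources for realizable loss $\epsilon$ with linear rejectors on $\R^d$, $d\ge5$. $^*$Under Assumption~\ref{ass:lwe}, for inverse-polynomial $\epsilon\le d^{-\kappa}$ and at most $d^{1-\kappa}/\epsilon$ queries, with any fixed $\kappa\in(0,1)$.}\label{tab}
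\end{table}

\subsection{Data Trade-offs}

\begin{theorem}\label{thm:trade}
Let $0\le q\le n$ and $\eta\in[0,1/4]$, and set
\[
\Phi=\eta+\frac dn+\min\left\{\frac{d_R}{q},\ \sqrt{\eta+\frac{d_H+d_R\log(en/d_R)}{n}}\right\},
\]
with $d_R/0=\infty$. For all classes, $\cM(n,q,\eta)\le C\Phi$, and the queries can be made on random examples. Conversely, let $d_R\ge5$, let $\cR$ be the linear rejectors on $\R^{d_R}$, and let $\cH$ be the classifiers that equal $1$ on at most $d_H$ points. Then $\cM(n,q,\eta)\ge c\Phi$.
\end{theorem}

Appendix~\ref{app:trade} gives the proof. The case $q=0$ shows that the dependence on $d_H$, $d_R$ and $n$ in Theorem~\ref{thm:sqrt} is optimal, including the logarithm on $d_R$ alone.

The minimum in $\Phi$ means that expert data has a threshold effect. For realizable loss $\epsilon$, a learner with $cd_R/\epsilon$ adaptive queries needs the same order of examples as a learner with none. With $Cd_R/\epsilon$ random queries, $O(d/\epsilon)$ examples suffice. In the worst case, therefore, active querying gains only a constant factor at every level of $\eta$. The savings in \cite{CMSS22,DMMZ25} come from their disagreement coefficients and do not follow from realizability alone.

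\subsection{Model Capacity}

Our expert-free systems are larger than the pairs they compete with, and no choice of architecture avoids this. Define the \emph{capacity} of a class $\cG$ of deterministic systems as the VC dimension of the sets $\{x:g(x)=0\}$, $g\in\cG$. The capacity of a class of classifier-rejector pairs is at most a constant times the sum of the two VC dimensions.

\begin{theorem}\label{thm:cap}
Let $\cH=\{0\}$, let $\cR$ be the linear rejectors on $\R^d$ with $d\ge5$, and let $\epsilon\le c$. Suppose that a learner uses any number of examples and at most $cd/\epsilon$ queries, outputs members of $\cG$, and has expected loss at most $\epsilon$ on every realizable instance. Then $\cG$ has capacity at least $c\,d\log(1/\epsilon)/\epsilon$. Capacity $O(d\log(1/\epsilon)/\epsilon)$ suffices with no queries, and capacity $O(d)$ suffices with $O(d/\epsilon)$ queries.
\end{theorem}

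Appendix~\ref{app:cap} gives the proof. In particular, a learner that must return a single pair needs $\Omega(d/\epsilon)$ queries on this problem, while a learner that may combine pairs needs none.

\subsection{Computation}

We use the standard decisional Learning With Errors assumption with polynomial modulus \cite{Reg09}. A truncated discrete Gaussian is the usual choice of noise.

\begin{assumption}[LWE]\label{ass:lwe}
There are an efficiently computable, polynomially bounded modulus $Q=Q(m)\ge2$ and an efficiently samplable distribution $\chi$ on integers of absolute value less than $Q/8$ with the following property. Let $s\in\mathbb Z_Q^m$ be uniform. No probabilistic polynomial-time algorithm distinguishes, with non-negligible advantage, independent samples $(a,\langle a,s\rangle+\xi\bmod Q)$ with $a$ uniform and $\xi\sim\chi$ from uniform elements of $\mathbb Z_Q^{m+1}$.
\end{assumption}

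\begin{theorem}\label{thm:lwe}
Let $\cH=\{0\}$ and let $\cR$ be the linear rejectors on $\R^d$. With $O(d/\epsilon)$ queries, expected loss $\epsilon$ can be reached in polynomial time on every realizable instance.

Now fix $\kappa\in(0,1)$, and let $\epsilon=\epsilon(d)\le d^{-\kappa}$, where $1/\epsilon$ is an efficiently computable, polynomially bounded integer. Under Assumption~\ref{ass:lwe}, no learner with $\operatorname{poly}(d)$ training and prediction time and at most $d^{1-\kappa}/\epsilon$ queries has expected loss at most $\epsilon$ on every realizable instance for all large $d$.
\end{theorem}

Appendix~\ref{app:lwe} gives the proof. For this problem the query complexity is zero for unrestricted learners and nearly $d/\epsilon$ for efficient ones.

\section{Discussion}

If some pair is known to work well with a human, then ordinary labels are enough to build a system that works well with that human. We determined what this costs in loss, examples and capacity, and how many expert predictions it takes to avoid those costs.

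The guarantees have limits. The learner is given the bound $\eta$, which it cannot check without the expert, and $\sqrt\eta$ is useful only when $\eta$ is small. Our expert-free algorithms are not efficient, and Theorem~\ref{thm:lwe} gives conditional evidence that this is unavoidable without distributional assumptions. Efficient algorithms under such assumptions remain open. So do a class-by-class version of Theorem~\ref{thm:trade} and sharp rates for more than two labels.

\clearpage
\appendix

\section*{Notations and Cited Results}

We write $[K]=\{1,\dots,K\}$, $\avg$ for a uniform average, and $\hat P$ for the empirical measure of a sample from $P$. Logarithms are natural. We use four known results.
\begin{enumerate}
\item[(F1)] A class of VC dimension at most $v$, where $v\ge1$, induces at most $(e(1+N/v))^v$ patterns on $N$ points. Consequently, a fixed Boolean combination of $j$ such classes has VC dimension at most $Cvj\log(2j)$ \cite{BEHW89}.
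\item[(F2)] For such a class, with probability at least $1-\delta$, every member that contains none of $m$ independent sample points has probability at most $C(v\log(e+m/v)+\log(1/\delta))/m$ \cite{BEHW89}.
\item[(F3)] For a class of binary classifiers of VC dimension $v\ge1$ and least error $a$, there is a deterministic learner whose output on $m$ examples is a classifier with error at most $a+C(\sqrt{a\tau}+\tau)$ with probability at least $1-\delta$, where $\tau=(v+\log(1/\delta))/m$ \cite[Theorem~1]{MQZ26}.
\item[(F4)] Unions of $k$ affine halfspaces in $\R^4$ have VC dimension at least $ck\log k$ \cite[Theorem~1]{CKM18}. They also shatter any $k$ points on a circle.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

We may assume $\gamma\le1/2$, since otherwise any system satisfies the bound. Then $n\ge4$ and $m\ge n/6$. The choice of $\beta$ gives
\begin{equation}\label{eq:beta}
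1\le\beta\le\frac1\gamma,\qquad\beta\sqrt\eta\le\frac12,\qquad\frac1{4\beta}\le\frac{\sqrt\eta+\gamma}{2}.
\end{equation}
Let $N=|\cR'|$. By (F1), $\log(3N/\delta)\le Cm\gamma^2$. We first show that $\cF'$ approximates $\cF$, then analyze the weights, and finally apply \eqref{eq:key}.

\medskip\noindent$\bullet$ \textbf{Step (i): the candidates.} Apply (F2) to the symmetric differences of accept regions. With probability at least $1-\delta/3$, every $r\in\cR$ has a representative $r'\in\cR'$ with $\Pr(r(X)\ne r'(X))\le C\gamma^2$.

To obtain $h_{r'}$, replace every example of $S_2$ outside $A_{r'}$ by a dummy point with label $0$, extend every $h\in\cH$ by $0$ at that point, and run the learner of (F3). If $d_H=0$, use the only classifier instead. By a union bound, with probability at least $1-\delta/3$, every $r'\in\cR'$ satisfies
\[
\err(h_{r'},r')\le a'+C(\gamma\sqrt{a'}+\gamma^2),\qquad a'=\min_{h\in\cH}\err(h,r').
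\]
If $r'$ represents the rejector of $f\in\cF$, then $a'\le\err(f)+C\gamma^2$. Thus every $f\in\cF$ has some $f'\in\cF'$ with
\begin{equation}\label{eq:cover}
\Pr(X\in A_f\setminus A_{f'})\le C\gamma^2,\qquad\err(f')\le\err(f)+C\big(\gamma\sqrt{\err(f)}+\gamma^2\big).
\end{equation}

\noindent$\bullet$ \textbf{Step (ii): the weights.} Condition on $S_1,S_2$. For $f'\in\cF'$ we have
\[
|u_t(f')|\le2\beta,\qquad u_t(f')^2\le2+2\beta^2\I_{f'(x_t)=1-y_t}.
\]
Hence $|\lambda u_t(f')|\le1/2$, and all weights stay positive. Let $\theta_t$ be the fraction of the weight on members that predict $1-y_t$ at $x_t$. The definition of $g_t$ gives
\[
\Pr(g_t(x_t)=1-y_t)\le\beta\theta_t,\qquad\pi_t(x_t)\alpha_t(x_t)\le\frac1{4\beta}.
\]
So the weighted average of $u_t$ is nonpositive, and the total weight never increases. In particular,
\begin{equation}\label{eq:prod}
\prod_{t=1}^m(1+\lambda u_t(f'))\le N\qquad\text{for all }f'\in\cF'.
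\end{equation}

The conditional mean of $u_t(f')$ given the earlier examples is
\[
\bar u_t(f')=\err(g_t)+\miss(g_t,f')-\beta\err(f')-\frac1{4\beta}.
\]
For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. The conditional mean of $(1+\lambda u_t(f'))^{-1}$ is therefore at most $\exp(-\lambda\bar u_t(f')+4\lambda^2(1+\beta^2\err(f')))$. It follows that
\[
\prod_{t=1}^m\frac{\exp\big(\lambda\bar u_t(f')-4\lambda^2(1+\beta^2\err(f'))\big)}{1+\lambda u_t(f')}
\]
has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ this product is at most $3N/\delta$ for every $f'$. Multiply by \eqref{eq:prod}, take logarithms, and divide by $\lambda m$. Since $\err$ and $\miss$ are linear in the system, we obtain
\begin{equation}\label{eq:agg}
\err(\hat g)+\miss(\hat g,f')\le\frac1{4\beta}+(1+\gamma\beta)\,\beta\err(f')+C\gamma\qquad\text{for all }f'\in\cF'.
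\end{equation}

\noindent$\bullet$ \textbf{Step (iii): the expert.} None of the three events above involves the expert. On their intersection, take any $M$ and any $f\in\cF$ with $L_M(f)\le\eta$, and put $a=\err(f)\le\eta$. By \eqref{eq:beta} and \eqref{eq:cover}, we have $\beta\err(f')\le\beta a+C\gamma$, $\gamma\beta\le1$ and $\beta^2a\le1/4$. Hence \eqref{eq:cover} and \eqref{eq:agg} give
\[
\err(\hat g)+\miss(\hat g,f)\le\frac1{4\beta}+\beta a+C\gamma.
\]
By \eqref{eq:key} and \eqref{eq:beta},
\[
L_M(\hat g)\le\frac1{4\beta}+\beta a+(\eta-a)+C\gamma\le\frac1{4\beta}+\beta\eta+C\gamma\le\sqrt\eta+C\gamma.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Lemmas~\ref{lem:overlap}--\ref{lem:union} give the upper bounds. Lemmas~\ref{lem:hide}--\ref{lem:noise} give the lower bounds, and we state them with queries so that the later appendices can reuse them.

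\subsection{Lemmas for the upper bounds}

\begin{lemma}\label{lem:overlap}
Let $\cE$ be a class of sets of VC dimension at most $v$, where $v\ge1$, and let $\hat P$ be the empirical measure of $m$ independent draws from $P$. Let $E$ be a random member of $\cE$ that may depend on these draws and on other randomness. If $E'$ is an independent copy of $E$, then
\[
\E\,P(E\cap E')\le C\big(v/m+\E\,\hat P(E)\big).
\]
\end{lemma}

\begin{proof}
We first claim that every fixed set $T$ satisfies
\begin{equation}\label{eq:local}
\E\sup_{D\in\cE}\big[P(D\cap T)-2\hat P(D\cap T)\big]\le\frac{5v}{2m}\log\Big(e+\frac{2emP(T)}{v}\Big).
\end{equation}
Replacing $P$ by the empirical measure of an independent second sample can only increase the left side. Pair the two samples and swap each pair with probability $1/2$, which preserves their law. Condition on the unordered pairs and fix $D$. Each pair contributes independently to $m$ times the bracket, and its contribution $\zeta$ is $0$, or $-1$, or a fair choice between $1$ and $-2$. In each case $\E e^{2\zeta/5}\le1$. The expected maximum of the total contribution is thus at most $5/2$ times the logarithm of the number of patterns on the points in $T$. Now (F1) and Jensen's inequality give \eqref{eq:local}.

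Let $p(z)=\Pr(z\in E)$ and $T_j=\{z:2^{-j}<p(z)\le2^{1-j}\}$ for $j\ge1$. Put $x_j=mP(T_j)/v$ and $a_j=m\,\E\hat P(E\cap T_j)/v$. Since $\E P(E\cap T_j)\ge2^{-j}P(T_j)$, inequality \eqref{eq:local} gives
\[
2^{-j}x_j\le2a_j+\tfrac52\log(e+2ex_j)\le2a_j+2^{-j-1}x_j+Cj.
\]
Hence $2^{-j}x_j\le4a_j+Cj$, and
\[
\E P(E\cap E')=\int p^2\,dP\le\frac{4v}m\sum_{j\ge1}2^{-j}(4a_j+Cj)\le C\Big(\E\hat P(E)+\frac vm\Big).\qedhere
\]
\end{proof}

The next lemma builds one predictor that is accurate on the accept region of every good pair. A few abstentions remove a logarithm from its error.

\begin{lemma}\label{lem:selective}
Let $k\ge5$ be an integer. From $m=dk^2$ examples and internal randomness, one can learn $\hat h:\cX\to\{0,1,\bot\}$ such that, for every $f\in\cF$,
\begin{align*}
\E\Pr\big(X\in A_f,\ \hat h(X)=1-Y\big)&\le C\big(k^{-2}+\err(f)\big),\\
\E\Pr\big(X\in A_f,\ \hat h(X)=\bot\big)&\le Ck\big(k^{-2}+\err(f)\big).
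\end{align*}
\end{lemma}

\begin{proof}
Consider the patterns $\tau=(f(x_1),\dots,f(x_m))$ for $f\in\cF$. By (F1), the logarithm of their number is at most $Cd\log k$. Give them equal weights summing to $1$, and process the examples in order.

At time $t$, a pattern is awake if $\tau_t\ne\bot$. An awake pattern forecasts the distribution $p_t^\tau$ that gives mass $1-k^{-2}$ to the label $\tau_t$ and mass $k^{-2}$ to the other label. Let $p_t$ be the weighted average of the awake forecasts, or the uniform distribution if no pattern is awake. Multiply the weight of each awake pattern by $p_t^\tau(y_t)/p_t(y_t)$. This preserves the total weight. The pattern of $f$ therefore ends with weight at most $1$, which gives
\begin{equation}\label{eq:logloss}
\sum_{t:\,x_t\in A_f}\log\frac1{p_t(y_t)}\le Cd\log k+\frac{2m}{k^2}+2\log k\cdot\big|\{t:f(x_t)=1-y_t\}\big|.
\end{equation}

The forecast $p_t$ uses all inputs but only the labels before time $t$. Draw $T$ uniformly from $[m]$, and let $p(\cdot\mid x)$ be the forecast at time $T$ when the whole procedure is run with $x_T$ replaced by $x$. Replacing the $T$th example by a fresh example preserves the law of the sample. Taking expectations in \eqref{eq:logloss} and dividing by $m$ thus yields
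\[
\E\Big[\I_{X\in A_f}\log\frac1{p(Y\mid X)}\Big]\le C\big(k^{-2}+\err(f)\big)\log k.
\]
Set $\hat h(x)=y$ if $p(y\mid x)\ge1-k^{-1/2}$, which holds for at most one label, and set $\hat h(x)=\bot$ otherwise. A wrong label has logarithmic loss at least $\frac12\log k$, and an abstention has logarithmic loss at least $k^{-1/2}$. Both claims follow from Markov's inequality and $\log k\le\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:union}
Fix a set $\Gamma\subseteq\cX\times\{0,1\}$ and an integer $k\ge1$, and identify $A\subseteq\cX$ with $A\times\{0,1\}$. From $3m$ examples one can learn a set $\hat U\subseteq\cX$ such that every accept region $A$ of $\cR$ satisfies
\[
\E\big[\mu(\hat U\cap\Gamma)+\mu(A\setminus\hat U)\big]\le C\Big(\frac1k+k\,\mu(A\cap\Gamma)+\frac{v_\cR(k)}m\Big).
\]
The set $\hat U$ is the majority vote of three unions of at most $k$ accept regions.
\end{lemma}

\begin{proof}
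On a sample of size $m$, choose $j\ge0$ and a union $U$ of $j$ accept regions to maximize
\[
\hat\mu(U)-k\,\hat\mu(U\cap\Gamma)-j/k.
\]
The choice $j=0$ has value $0$, so the maximizer has $j\le k$ and $\hat\mu(U\cap\Gamma)\le1/k$. Adding $A$ cannot increase the value, so $\hat\mu(A\setminus U)\le k\hat\mu(A\cap\Gamma)+1/k$.

Do this on three independent samples, and let $\hat U$ be the set of points in at least two of $U_1,U_2,U_3$. A point of $\hat U\cap\Gamma$ lies in two of the sets $U_i\cap\Gamma$, and a point of $A\setminus\hat U$ lies in two of the sets $A\setminus U_i$. Each of these two kinds of set ranges over a class of VC dimension at most $v_\cR(k)+1$. Apply Lemma~\ref{lem:overlap} to both kinds and to each pair of indices.
\end{proof}

\subsection{Lemmas for the lower bounds}

A \emph{block structure} consists of disjoint sets $\cX_1,\dots,\cX_B\subseteq\cX$ and classes $\cF_b$ of systems on $\cX_b$, such that every choice of one system from each $\cF_b$ is the restriction of a single $f\in\cF$. One block with $\cX_1=\cX$ and $\cF_1=\cF$ is always a block structure.

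All our hard instances are drawn as follows.
\begin{enumerate}
\item Independently for each block, draw a distribution $\mu_b$ on $\cX_b\times\{0,1\}$ together with $K$ disjoint, possibly empty \emph{cells} $C_{b,1},\dots,C_{b,K}\subseteq\cX_b$. Set $\mu=\avg_b\mu_b$.
\item Draw independent uniform indices $J_1,\dots,J_B\in[K]$. The expert errs with probability $p$ on the cells $C_{b,J_b}$ and is correct elsewhere.
\end{enumerate}
The loss under $\mu$ is the average of the losses under the $\mu_b$. Call a subset of $\cX_b$ \emph{clean} if some member of $\cF_b$ accepts all of it and has zero machine error under $\mu_b$. If all cells are clean, then the instance is realizable.

Given an $(n,q)$-learner with output $\hat g$, let $\hat g^b$ be its output on the same sample and with the same randomness when every query in block $b$ is answered with the true label.

\begin{lemma}\label{lem:hide}
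The index $J_b$ is independent of the tuple consisting of $\hat g^b$, $\mu_b$ and the cells. For any scores $Z_b(g)\in[0,z]$, which may depend on the instance,
\[
\Big|\avg_b\E Z_b(\hat g)-\avg_b\E Z_b(\hat g^b)\Big|\le2z\sqrt{\frac{pq}{BK}}.
\]
\end{lemma}

\begin{proof}
Attach an independent coin of bias $p$ to each example, and let the expert err when the coin shows $1$ and the input lies in a selected cell. The modified run reads neither $J_b$ nor the coins of block $b$. This proves the independence claim. It also shows that each block-$b$ query of the modified run falls on a true expert error with probability at most $p/K$.

The two runs coincide until such a query occurs. Fix $t>0$. If $\hat g\ne\hat g^b$, then either the real run makes more than $t$ queries in block $b$, or one of the first $\lfloor t\rfloor$ block-$b$ queries of the modified run falls on an expert error. The first event occurs for at most $q/t$ blocks. Hence
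\[
\avg_b\Pr(\hat g\ne\hat g^b)\le\frac q{tB}+\frac{tp}K.
\]
Take the infimum over $t$.
\end{proof}

We next define the configuration behind the realizable bounds. Fix a reference classifier $h_0$. Consider points $x_{iw}$ of one block, with \emph{rows} $i\in[v]$ and $w\in[W]$. Different rows are disjoint, but a row may repeat a point. For $\sigma\in\{0,1,\dots,W\}^v$, let $\mu_\sigma$ draw a uniform \emph{slot} $(i,w)$ and output $x_{iw}$ with the label $h_0(x_{iw})$, flipped exactly when $\sigma_i=w$. Row $i$ is \emph{quiet} if $\sigma_i=0$. The points form a \emph{$(v,k)$-array of width $W$} if, for every $\sigma$, the quiet rows can be split into $k$ possibly empty groups that are each clean under $\mu_\sigma$.

Any $v$ points shattered by $k$-fold unions of accept regions give a $(v,k)$-array of every width, provided that $\cF_b$ pairs these regions with $h_0$. Let each row repeat one of the points, and take $k$ regions whose union contains exactly the quiet points among them.

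\begin{lemma}\label{lem:array}
Suppose that every block contains a $(v,k)$-array of width $W=\lceil2n/(Bv)\rceil$. If $q=0$, or if $v\ge k$ and $q\le Bk/3200$, then
\[
\cM(n,q,0)\ge\frac1{32}\min\Big\{\frac{Bv}n,\frac1k\Big\}.
\]
\end{lemma}

\begin{proof}
In each block, draw the $\sigma_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform in $[W]$. Let $\mu_b=\mu_\sigma$ and $p=1$. Subdivide the $k$ clean groups into $K=2k$ cells of at most $\lceil v/k\rceil$ rows each, adding empty cells if necessary. The instance is realizable. Define
\begin{gather*}
a_b(g)=\frac1v\sum_{i:\,\sigma_i\ne0}\Pr\big(g(x_{i\sigma_i})=h_0(x_{i\sigma_i})\big),\qquad
s_{b,j}(g)=\Pr\nolimits_{\mu_b}\big(X\in C_{b,j},\ g(X)\ne h_0(X)\big),\\
Z_b(g)=a_b(g)+Ks_{b,J_b}(g).
\end{gather*}
Predicting $h_0$ on a flipped slot is an error. On the selected cell, every action other than $h_0$ is an error. The loss in block $b$ is therefore at least
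\begin{equation}\label{eq:blockloss}
\frac{a_b(g)}W+s_{b,J_b}(g)\ge\min\Big\{\frac1W,\frac1K\Big\}Z_b(g).
\end{equation}

Fix a slot $(i,w)$ of block $b$. Independently of $\sigma$, this slot is absent from the sample with probability at least $1-n/(BvW)\ge1/2$. When it is absent, the modified run is the same for $\sigma_i=0$ and for $\sigma_i=w$. So the event that the slot is absent and $\hat g^b(x_{iw})=h_0(x_{iw})$ has the same probability $\pi_{iw}$ under either conditioning. Using the independence of $J_b$, we get
\[
\E a_b(\hat g^b)\ge\frac12\avg_{i,w}\pi_{iw},\qquad
\E Ks_{b,J_b}(\hat g^b)=\E\sum_js_{b,j}(\hat g^b)\ge\frac12\avg_{i,w}\Big(\frac12-\pi_{iw}\Big).
\]
Thus $\E Z_b(\hat g^b)\ge1/4$.

If $q=0$, then $\hat g=\hat g^b$. If $v\ge k$, each cell has mass at most $2/k$, so $Z_b\le5$, and Lemma~\ref{lem:hide} changes the average by at most $10\sqrt{q/(BK)}\le1/8$. In both cases $\avg_b\E Z_b(\hat g)\ge1/8$. Combine this with \eqref{eq:blockloss} and $1/W\ge\min\{1,Bv/(4n)\}$.
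\end{proof}

\begin{lemma}\label{lem:noise}
Suppose that every block contains $K\ge2$ points such that, for each of them, some member of $\cF_b$ predicts $h_0$ on that point and defers on the other $K-1$. Then, for every $n$,
\[
\cM(n,q,K^{-2})\ge\frac1K\Big(1-4\sqrt{\frac q{BK}}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mu_b$ be uniform on these points $x_1,\dots,x_K$, with the label $h_0(x)$ flipped with probability $1/K$. The cells are the single points, and $p=1$. Accepting only the selected point of each block has loss $K^{-2}$. Predicting either label at any point errs with probability at least $1/K$. So the loss of $g$ in block $b$ is at least $Z_b(g)/K$, where
\[
Z_b(g)=\avg_j\Pr(g(x_j)\ne\bot)+\Pr(g(x_{J_b})=\bot)\in[0,2].
\]
Independence gives $\E Z_b(\hat g^b)=1$. Apply Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Proof of the theorem}

\noindent$\bullet$ \textbf{Lower bound in \eqref{eq:char}.} Let $k$ be the largest integer with $v_\cR(k)/n\le1/k$. It exists because $v_\cR(1)\le n$ and $v_\cR\ge1$. Then $\rho_\cR(n)\le2/k$ and $v_\cR(k+1)/n>1/(k+1)$. Apply Lemma~\ref{lem:array} with one block, any $h_0\in\cH$, and a $(v_\cR(k+1),k+1)$-array. This gives
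\[
\cM(n,0,\eta)\ge\cM(n,0,0)\ge\frac1{32(k+1)}\ge\frac{\rho_\cR(n)}{128}.
\]

\noindent$\bullet$ \textbf{Upper bound in \eqref{eq:char}.} Choose $k_0$ with $1/k_0+v_\cR(k_0)/n\le2\rho_\cR(n)$, and set
\[
k=\Big\lfloor\min\big\{k_0,\ \eta^{-1/2},\ \sqrt{n/(2d)}\big\}\Big\rfloor.
\]
If $k<5$ or $n<6$, the bound is trivial. Otherwise learn $\hat h$ by Lemma~\ref{lem:selective} from $dk^2\le n/2$ examples. Apply Lemma~\ref{lem:union} to fresh examples, with $m=\lfloor n/6\rfloor$ and $\Gamma=\{(x,y):\hat h(x)=1-y\}$. Let $\hat g$ equal $\hat h$ on $\hat U$ and defer elsewhere. For $f\in\cF$ with $L_M(f)\le\eta$, we have
\[
\err(\hat g)=\mu(\hat U\cap\Gamma),\qquad\miss(\hat g,f)\le\mu(A_f\setminus\hat U)+\Pr(X\in A_f,\ \hat h(X)=\bot).
\]
The two lemmas and \eqref{eq:key} give
\begin{equation}\label{eq:kbound}
\E L_M(\hat g)\le C\Big(\frac1k+k\eta+\frac{v_\cR(k)}n\Big),
\end{equation}
which implies the claim by the choice of $k$. If $d_H=0$, take $\hat h$ to be the only classifier. Then \eqref{eq:kbound} holds for every $k\ge1$, and we omit $\sqrt{n/(2d)}$ from the minimum.

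\medskip\noindent$\bullet$ \textbf{The dichotomy.} Call a family of accept regions \emph{irredundant} if each member has a \emph{private} point that lies in no other member. If all such families have size at most $s$, then every finite union of accept regions is a union of at most $s$ of them. Hence $v_\cR(k)\le v_\cR(s)$ for all $k$. Otherwise, for every $k$ there is an irredundant family of $k+1$ regions. The private points of the first $k$ regions are shattered by $k$-fold unions, with the last region giving the empty pattern. Hence $v_\cR(k)\ge k$.

\medskip\noindent$\bullet$ \textbf{Case (a).} The lower bound follows from $\rho_\cR(n)\ge1/n$. For the upper bound, split the sample into four equal parts. On each part, consider the members of $\cF$ that make no machine error, and take a minimal subfamily that accepts the same sample points as all of them together. Its regions are irredundant, so it has at most $s$ members. Let $g_i$ predict with the first member that accepts, and defer if none does.

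Fix $f$ with $L_M(f)=0$. Almost surely $f$ makes no machine error on the sample, so
\[
E_i=\{(x,y):g_i(x)=1-y\}\cup\{(x,y):g_i(x)=\bot,\ x\in A_f\}
\]
contains no example of part $i$. By (F1), these sets range over a class of VC dimension $O(ds\log(2s))$. Among four actions from $\{0,1,\bot\}$, two coincide. Let $\hat g(x)$ be an action taken by at least two of the $g_i$. By \eqref{eq:key} and Lemma~\ref{lem:overlap},
\[
\E L_M(\hat g)\le\sum_{i<j}\E\mu(E_i\cap E_j)\le\frac{Cds\log(2s)}n.
\]
In this case $\rho_\cR(n)=\Theta(1/n)$ as well.

\medskip\noindent$\bullet$ \textbf{Case (b).} Here $\rho_\cR(n)\ge\inf_k\{1/k+k/n\}\ge2/\sqrt n$, so the last term of \eqref{eq:char} is at most $\sqrt d\,\rho_\cR(n)$. For $\eta>0$, apply Lemma~\ref{lem:noise} with one block and $q=0$ to the private points of an irredundant family of size $K=\lceil\eta^{-1/2}\rceil$. This gives $\cM(n,0,\eta)\ge1/K\ge\sqrt\eta/2$.\qed

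\section{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

\noindent$\bullet$ \textbf{Upper bound.} Theorem~\ref{thm:sqrt} with $\delta=d_R/(en)$ gives $\cM(n,q,\eta)\le C\sqrt{\eta+\Delta}$. It remains to prove
\begin{equation}\label{eq:passive}
\cM(n,q,\eta)\le C(\eta+d/n+d_R/q),
\end{equation}
for which we may assume $q\ge4$. Split the sample into four parts of size $\lfloor n/4\rfloor$, and query the first $\lfloor q/4\rfloor$ examples of each. On part $i$, choose $f_i\in\cF$ to minimize the sum of two frequencies: machine errors on the whole part, and deferrals to a wrong expert on its queried examples. Comparison with the best pair shows that the expected minimum is at most $\eta$.

Output an action taken by at least two of the $f_i$. If it incurs loss, then two of the $f_i$ predict the wrong label, or two of them defer to a wrong expert. The events $\{f(X)=1-Y\}$ form a class of VC dimension at most $Cd$. The events $\{f(X)=\bot,\ M\ne Y\}$ form a class of VC dimension at most $d_R$. Apply Lemma~\ref{lem:overlap} to the first class with the whole part, and to the second with its queried examples. Adding the two bounds over all pairs proves \eqref{eq:passive}.

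\medskip\noindent$\bullet$ \textbf{Lower bound.} Let $B=\lfloor d_R/5\rfloor$ and $h_0=0$. Give each block five coordinates of its own. Block $b$ consists of the vectors equal to $(1,x)$ on those coordinates, with $x\in\R^4$, and zero elsewhere. Linear rejectors induce independently chosen affine halfspaces on the blocks. Let $\cF_b$ pair these halfspaces with the classifiers that equal $1$ on at most $u=\lfloor d_H/B\rfloor$ points of the block. This is a block structure. Write $\Delta_R=d_R\log(en/d_R)/n\le1$, and abbreviate $\cM=\cM(n,q,\eta)$.

\emph{The rejector term.} Let $k=\max\{2,\lceil3200q/B\rceil,\lceil\Delta_R^{-1/2}\rceil\}$. By (F4), each block has a $(v,k)$-array of every width with $v\ge\max\{k,ck\log k\}$. For $x=n/d_R$ we have $k^2\ge x/\log(ex)\ge\sqrt x/2$ and $k\ge2$, so $k^8\ge ex$. Hence $Bv/n\ge ck\Delta_R\ge c/k$, and Lemma~\ref{lem:array} gives
\begin{equation}\label{eq:lbR}
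\cM\ge c/k\ge c\min\{d_R/q,\sqrt{\Delta_R}\}.
\end{equation}

\emph{The classifier term.} Suppose that $u\ge1$, and let $k=\max\{\lceil3200q/B\rceil,\lceil\sqrt{n/d_H}\rceil\}$. In each block, take $k$ disjoint closed arcs of a circle, and place $u$ rows of distinct points on each arc. A halfspace accepts one arc and none of the others, and that arc has at most $u$ flipped points. The quiet rows of each arc are therefore clean. This is a $(ku,k)$-array of any desired width, and $Bku/n\ge kd_H/(2n)\ge1/(2k)$. Lemma~\ref{lem:array} gives
\begin{equation}\label{eq:lbH}
\cM\ge c\min\{d_R/q,\sqrt{d_H/n}\}.
\end{equation}
If $u=0$, then $d_H/n\le\Delta_R$, and \eqref{eq:lbH} follows from \eqref{eq:lbR}.

\emph{The noise term.} For $\eta>0$, apply Lemma~\ref{lem:noise} to $K=\max\{\lceil\eta^{-1/2}\rceil,\lceil64q/B\rceil\}$ points on a circle in each block. This gives
\begin{equation}\label{eq:lbeta}
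\cM\ge1/(2K)\ge c\min\{d_R/q,\sqrt\eta\}.
\end{equation}

\emph{The remaining terms.} Let the expert always be wrong, so that queries reveal nothing, and put all mass in one block. A single point with $\Pr(Y=1)=\eta$ shows that $\cM\ge\eta$. Next, give $d_H$ points mass $1/(2n)$ each and fixed labels drawn uniformly at random, and put the remaining mass on a point labeled $0$. This instance is realizable. Each light point is unseen with probability at least $1/2$, and every action then has expected loss at least $1/2$ there. So $\cM\ge d_H/(8n)$. Finally, \eqref{eq:lbR} and $q\le n$ give $\cM\ge cd_R/n$. Averaging these bounds with \eqref{eq:lbR}--\eqref{eq:lbeta} proves $\cM\ge c\Phi$.\qed

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

\noindent$\bullet$ \textbf{Upper bounds.} Without queries, use \eqref{eq:kbound} with $\eta=0$, $k=O(1/\epsilon)$ and $n=O(v_\cR(k)/\epsilon)$. The output predicts $0$ on a majority of three unions of at most $k$ halfspaces, so its class has capacity $O(dk\log k)$ by (F1). With $O(d/\epsilon)$ queries, the learner in \eqref{eq:passive} outputs a fixed Boolean combination of four halfspaces, which has capacity $O(d)$.

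\medskip\noindent$\bullet$ \textbf{Lower bound.} Use the blocks of Appendix~\ref{app:trade}, with $k=\lfloor1/(32\epsilon)\rfloor$ and $v\ge\max\{k,ck\log k\}$ shattered points in each block. Draw the instance from the proof of Lemma~\ref{lem:array}, but with width $W=1$. The labels of the $N=Bv$ points are then independent uniform bits. By \eqref{eq:blockloss},
\[
\avg_b\E Z_b(\hat g)\le K\epsilon\le1/16.
\]
Let $D_b(g)=a_b(g)+\sum_js_{b,j}(g)\in[0,1]$. This is the fraction of the points in block $b$ at which $\I_{g(x)\ne0}$ differs from the label. Independence of $J_b$ gives $\E D_b(\hat g^b)=\E Z_b(\hat g^b)$. Applying Lemma~\ref{lem:hide} to both scores, we get
\[
\avg_b\E D_b(\hat g)\le\frac1{16}+12\sqrt{\frac q{BK}}\le\frac18
\]
when $q\le cd/\epsilon$ for a small enough $c$.

By Markov's inequality, with probability at least $1/2$ the random labeling is within Hamming distance $N/4$ of a pattern $\I_{g\ne0}$ with $g\in\cG$. By Hoeffding's inequality, a fixed pattern is this close with probability at most $e^{-N/8}$. So $\cG$ induces at least $e^{N/8}/2$ patterns. For small $\epsilon$, (F1) forces its capacity to be at least $cN\ge c\,d\log(1/\epsilon)/\epsilon$.\qed

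\section{Proof of Theorem~\ref{thm:lwe}}\label{app:lwe}

\noindent$\bullet$ \textbf{Upper bound.} Run the learner in \eqref{eq:passive} with $n=q=O(d/\epsilon)$. On a realizable instance, each of its four minimizations has value zero. A minimizer is any $w$ with $\langle w,x\rangle\le0$ on the examples labeled $1$ and $\langle w,x\rangle\ge1$ on the examples where the expert errs. Finding one is a linear feasibility problem.

\medskip\noindent For the lower bound, suppose that a learner as in the statement exists.

\medskip\noindent$\bullet$ \textbf{Step (i): the instance.} For the LWE dimension $m$, let $D=\binom{m+3}2$ and $K=mQ+2$. Take $d$ to be a fixed power of $m$, large enough that $DK^2\le d^{\kappa/2}$ for all large $m$. Form $B=\lfloor d/D\rfloor$ blocks with $D$ coordinates each.

In each block, draw a uniform secret $s$. To generate an example, draw a uniform bit $Y$, a uniform $a\in\mathbb Z_Q^m$ and $\xi\sim\chi$, and set
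\[
t=\langle a,s\rangle+\xi+Y\lfloor Q/2\rfloor\bmod Q.
\]
Represent residues by $0,\dots,Q-1$. The input $X$ lists the $D$ monomials of degree at most two in $(a,t)$ in the coordinates of its block, and is zero elsewhere. The cells, defined by integer arithmetic, are
\[
\big\{(t-\langle a,s\rangle-jQ)^2<Q^2/64\big\},\qquad j=-mQ,\dots,0,1.
\]
These $K$ cells are disjoint, and each is the accept region of a linear rejector within the block. Every example with $Y=0$ lies in a cell. No example with $Y=1$ does, because $t-\langle a,s\rangle$ is then at distance more than $\lfloor Q/2\rfloor-Q/8\ge Q/8$ from every multiple of $Q$. All cells are thus clean, and the instance is realizable. Set $p=8K\epsilon$, which is at most $1$ for large $m$.

Define
\[
Z_b(g)=\Pr\nolimits_{\mu_b}\big(Y=1,\ g(X)=0\big)+K\Pr\nolimits_{\mu_b}\big(X\in C_{b,J_b},\ g(X)\ne0\big)\in[0,K].
\]
On the selected cell, any action other than $0$ has expected loss at least $p$. So the loss in block $b$ is at least $(p/K)Z_b(g)=8\epsilon Z_b(g)$. By the independence of $J_b$, the quantity $\E Z_b(\hat g^b)$ is the probability that $\I_{\hat g^b(X)\ne0}$ differs from $Y$ on a fresh example of block $b$.

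\medskip\noindent$\bullet$ \textbf{Step (ii): the modified run learns nothing.} Consider the following distinguisher. It picks $b$ uniformly, and generates the secrets, examples and expert of every other block itself. It makes the examples of block $b$ from its challenge samples, by adding $Y\lfloor Q/2\rfloor$ modulo $Q$ to the last coordinate for a fresh uniform bit $Y$. It runs the learner within its time bound, answering queries in block $b$ with the true label. It then tests the resulting binary predictor on a fresh example of block $b$.

On LWE samples, the test errs with probability $\avg_b\E Z_b(\hat g^b)$. On uniform samples, the test input is independent of its label, and the test errs with probability exactly $1/2$. Assumption~\ref{ass:lwe} therefore gives $\avg_b\E Z_b(\hat g^b)\ge1/3$ for all large $m$.

\medskip\noindent$\bullet$ \textbf{Step (iii): the real run.} By Lemma~\ref{lem:hide},
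\[
\E L_M(\hat g)\ge8\epsilon\Big(\frac13-2K\sqrt{\frac{8\epsilon q}B}\Big).
\]
Since $\epsilon q\le d^{1-\kappa}$, we have $K^2\epsilon q/B\le2DK^2d^{-\kappa}\le2d^{-\kappa/2}$, which tends to $0$. The expected loss thus exceeds $2\epsilon$ for large $m$, a contradiction.\qed

\end{document}
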